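\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ECE}{\mathrm{ECE}}

\title{Agreeing on Individual Probabilities Without Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth, Tolbert, and Weinstein showed that two forecasters who disagree about individual probabilities can use data to reconcile their models. But a second pair of forecasters might settle on different answers. We ask when calibrated forecasts can be \emph{objective}, meaning that parties who run the same learning rule on independent samples, and never meet, nearly agree about nearly everyone. We give a characterization. Suppose that a rule uses $n$ samples and that, on every distribution, it has calibration error at most $1\%$ and its independent runs agree to within $1\%$ on $99\%$ of the population. Then the rule has ranked the individuals in advance: the comparisons it refuses to overturn, even on noiseless data, form a preorder of width less than $120n$. Conversely, isotonic regression realizes every preorder of width $w$ with $O(w)$ samples. This determines the sample complexity of objective forecasting, up to constant factors, for every family of reference classes and every family of binary benchmark models. For example, a calibrated model that is correct on average on each of $d$ binary attributes can be learned from $O(\log d)$ samples. Learning one objectively takes $\Theta(2^d)$, as many as learning the true probabilities. For an infinite family of reference classes no sample size suffices. Thus Dawid's uniqueness theorem for calibrated forecasts has no sample-efficient, distribution-free analogue.
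\end{abstract}

\section{Introduction}

A hospital tells Alice that her probability of relapse is $30\%$. She seeks a second opinion from another hospital, which serves the same population and follows the same statistical protocol, but has its own records. Should she expect to hear the same number? Neither hospital can measure her probability, since she will relapse or not only once. Still, if the number came out the same no matter who collected the data, then she could regard it as a fact about her and the population. If it does not, then her treatment depends on which hospital she happened to visit.

The difficulty is an old one. Alice belongs to many reference classes with different relapse rates, and their intersection is too small to study \citep{hajek}. In machine learning it appears as predictive multiplicity, the existence of equally good models that treat her differently \citep{breiman01,marx,black}. \citet{rtw} proposed a remedy. Two models that disagree substantially point to a large group on which one of them can be refuted and improved, and repeating this step drives them to agreement. That agreement is local to the parties who take part. Other parties, with other models and other data, may agree on something else.

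One would like more: a standard of empirical adequacy that can be met with a modest amount of data, and that leaves essentially one forecast for each person. \citet{dawid} proved a uniqueness theorem of this kind for infinite sequences. Any two computable forecasters that are calibrated on all computably selected subsequences must agree in the limit. Multicalibration \citep{hkrr} is a finite-sample descendant of his standard, but as \citet{rtw} point out, it does not inherit uniqueness. This leaves open whether some other standard, or some careful way of choosing among multicalibrated models, would restore it.

There is reason for hope. Independently trained regression models can be made to agree with no coordination at all \citep{anchoring}, and calibrating a model takes little data. We show that the two goals together are far more demanding than either one, and we determine when both can be met.

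\subsection{Our Results}

Call a learning rule \emph{objective} if, on every distribution, two independent runs give forecasts within $1\%$ of each other to $99\%$ of the population in expectation. These are the tolerances that \citet{rtw} use to illustrate reconciliation. We also ask for expected calibration error at most $1\%$. We place no restriction on the rule's running time or on the form of its models.

Any rule can be put to a simple test. Give it a population in which half of the people are copies of Alice and all relapse, while the other half are copies of Bob and none do. Write $\text{Alice}\preceq\text{Bob}$ if even then the rule does not give Alice a noticeably higher forecast than Bob. We might expect a reasonable rule to pass this test for every pair of people. Our main result is that an objective calibrated rule cannot, unless its sample is about as large as the set of all possible individuals.

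\begin{enumerate}
\item For every objective calibrated rule, $\preceq$ is transitive (Theorem~\ref{thm:transitive}).
\item If the rule uses $n$ samples, then among any $120n$ individuals, two are related by $\preceq$ (Theorem~\ref{thm:width}).
\item Conversely, every preorder with at most $w$ mutually unrelated individuals arises in this way from an objective calibrated rule that uses $O(w)$ samples (Theorem~\ref{thm:isotonic}).
\end{enumerate}

By the theorem of \citet{dilworth}, the first two statements mean that the rule has arranged all possible individuals into fewer than $120n$ ranked lists before seeing any data.

Tight sample complexity bounds follow. Suppose the forecasts must be right on average on each reference class in a family $\cG$. Then the number of samples required is $\Theta(N)$, where $N$ is the number of cells in the Venn diagram of $\cG$. With that many samples we could simply report the frequency in each cell, so no objective rule improves by more than a constant factor on conditioning on everything. Forty yes-or-no attributes already require more than nine billion samples.

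Suppose instead that the forecasts must be about as accurate as each binary model in a family $\cH$. Then the number of samples required is proportional to the width of the order in which $\cH$ unanimously ranks individuals. For $K$ models this can be $\Theta(2^K/\sqrt K)$. It falls to $O(\log K)$ if we give up calibration, give up objectivity, or let the parties share a single random number (Theorem~\ref{thm:cheap}).

The lower bound is topological. A rule's typical forecast for each person varies continuously with the distribution. Calibration and objectivity forbid certain patterns of typical forecasts, and we use those patterns as barriers. We move the barriers past each other, one pair of individuals at a time, while a fixed point argument keeps some distribution trapped between them. In this way we force the rule to produce every possible assignment of high and low forecasts to a set of unrelated individuals. A rule with a small sample cannot produce so many.

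\subsection{Discussion}

\paragraph{Why Insist on Calibration?} A model with calibration error $\tau$ is wrong by at least $\tau/2$, in total, on a group defined by its own forecasts. It can therefore be successfully contested in the sense of \citet{rtw} by someone who has no competing model at all. Our proofs use only Lipschitz calibration tests \citep{kakade}, so they do not rest on the known discontinuity of calibration error \citep{blasiok}.

\paragraph{Why Not Average and Then Recalibrate?} Averaging many runs produces agreement but destroys calibration \citep{ranjan}. Recalibration must then decide which people to pool. In the population of Alices and Bobs, the only perfectly calibrated forecasts are $(1,0)$ and $(1/2,1/2)$, and there is no calibrated way to pass gradually from one to the other. A rule might hope to make such transitions only for people who are too rare to matter. Our proof shows that some distribution makes many of these transitions happen at once.

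\paragraph{What if No One Is Observed Twice?} Our results concern guarantees that hold for every distribution, and the distributions in our proofs may repeat feature vectors. Corollary~\ref{cor:unrepeated} extends the lower bounds to populations in which repetitions are arbitrarily unlikely, provided that the rule is impartial about features that are pure noise. Some such proviso is needed for benchmark models: a rule can otherwise obtain agreement by treating Alice's serial number as a lottery ticket (Remark~\ref{rem:lottery}).

\paragraph{What Does This Say About Reconciliation?} It says that the coordination in a reconciliation process cannot be removed. Parties can agree cheaply on calibrated and accurate forecasts by sharing a dataset or a random seed. They cannot do so by fixing a protocol in advance, however detailed, because a fixed protocol is just another rule.

\subsection{Additional Related Work}

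The closest positive results are those of \citet{anchoring}, who bound the disagreement of independently trained regression models without requiring calibration. We use their midpoint argument in our upper bound.

The closest negative result we know of is due to \citet{hopkins}. They study approximate forms of replicability \citep{ilps}, and use the Poincar\'e--Miranda theorem to show that learners of \emph{binary classifiers} need shared randomness in order to agree. \citet{chase} had earlier used topology to limit exact replicability. For classifiers the obstruction is already present on a domain of constant size, since a binary decision has to jump somewhere. For probabilities the truth is a continuous and calibrated target, so our problem is solvable on every finite domain. The question is what a rule must look like if it has too little data to find the truth. Our rule with a shared seed uses the averaging and random thresholding of \citet{hopkins}.

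\citet{rothtolbert} present multicalibration as an answer to the reference class problem at scale, and \citet{behzad} study reconciliation empirically. Calibration together with mean consistency on groups is known as calibrated multiaccuracy, and is weaker than multicalibration. \citet{lu} determine its sample complexity, which at fixed precision is logarithmic in the number of groups. They also identify individuals of intermediate probability mass as an obstacle to derandomizing forecasts. Neither they nor \citet{noarov}, who derandomize multicalibration, require separate runs to agree. In the sequential setting, \citet{oakes} showed that no deterministic forecaster is calibrated on every sequence. Our data are i.i.d., and calibration alone is easy.

Isotonic regression and its calibration property are classical \citep{robertson,zadrozny}. What is new here is the converse, that every objective calibrated rule carries an order of small width. In form, this resembles the theorems of \citet{arrow} and \citet{wilson}, which derive a rigid structure from axioms that do not mention it. Arrow's theorem also has a topological proof \citep{baryshnikov}.

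\section{Basic Settings and Definitions}

Let $\cX$ be a countable set of individuals and let $\cZ=\cX\times\{0,1\}$. A \emph{model} is a function $f:\cX\to[0,1]$. For a distribution $\cD$ on $\cZ$, with marginal $\mu$ on $\cX$, the Brier score and calibration error of $f$ are
\[
B(f,\cD)=\E[(f(x)-y)^2],\qquad
\ECE(f,\cD)=\sum_{v}\bigl|\E[\one[f(x)=v](y-v)]\bigr|.
\]
Following \citet{rtw}, let $U_\epsilon(f,f')=\{x:|f(x)-f'(x)|>\epsilon\}$.

A \emph{rule} $A$ with sample size $n\ge1$ is a possibly randomized map from $\cZ^n$ to models. A \emph{run} on $\cD$ applies $A$ to $n$ i.i.d.\ samples from $\cD$. Below, $f$ and $f'$ denote the outputs of two runs with independent samples and independent coins. Expectations are over the runs and, unless $x$ has been fixed, over an independent point $(x,y)\sim\cD$.

\begin{definition}
Let $\cG$ and $\cH$ be nonempty families of functions $\cX\to\{0,1\}$. A rule has each of the following properties if the stated inequality holds for every $\cD$.
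\begin{enumerate}
\item It is \emph{$\tau$-calibrated} if $\E[\ECE(f,\cD)]\le\tau$.
\item It is \emph{$(\alpha,\epsilon)$-objective} if $\E[\mu(U_\epsilon(f,f'))]\le\alpha$.
\item It is \emph{$\gamma$-mean consistent} on $\cG$ if $|\E[g(x)(y-f(x))]|\le\gamma$ for all $g\in\cG$.
\item It is \emph{$\gamma$-competitive} with $\cH$ if $\E[B(f,\cD)]\le B(h,\cD)+\gamma$ for all $h\in\cH$.
\end{enumerate}
\end{definition}

Our lower bounds need calibration only against smooth tests, and only on average over runs.

\begin{definition}
A rule is \emph{sound} if it is $(0.01,0.01)$-objective and, for every $\cD$ and every $400$-Lipschitz function $\phi:[0,1]\to[-1,1]$,
\begin{equation}\label{eq:test}
\bigl|\E[\phi(f(x))(y-f(x))]\bigr|\le0.01.
\end{equation}
\end{definition}

Every $0.01$-calibrated rule satisfies \eqref{eq:test}. Soundness asks nothing about accuracy, and a rule that gives everyone an estimate of the base rate is sound. The next definition records which distinctions a rule is willing to draw.

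\begin{definition}
For $x\ne x'$, let $\cD_{x,x'}$ be uniform on $\{(x,1),(x',0)\}$. Write $x\preceq_A x'$ if $x=x'$, or if runs of $A$ on $\cD_{x,x'}$ satisfy
\[
\E[f(x)-f(x')]<1/5.
\]
\end{definition}

A \emph{preorder} is a reflexive and transitive relation, so ties are allowed. An \emph{antichain} is a set in which no two distinct elements are related in either direction. The \emph{width} of a preorder is the supremum of the sizes of its antichains.

\section{Rules Rank Individuals in Advance}\label{sec:rank}

Throughout Sections~\ref{sec:rank} and~\ref{sec:steer}, fix a sound rule $A$ with sample size $n$, write $\preceq$ for $\preceq_A$, and let $s=0.025$.

We first need a notion of the forecast that $A$ typically gives to an individual. The mean is too sensitive to rare runs, and the median need not be continuous in $\cD$. The interquartile mean avoids both problems.

\begin{definition}
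Let $Q$ be the quantile function of $f(x)$ over runs on $\cD$. The \emph{center} of $x$ is
\[
c_\cD(x)=2\int_{1/4}^{3/4}Q(t)\,dt.
\]
A forecast $f(x)$ is a \emph{stray} if $|f(x)-c_\cD(x)|>0.01$.
\end{definition}

Centers are defined for all individuals, including those of mass zero.

\begin{lemma}\label{lem:center}
Centers have the following properties.
\begin{enumerate}
\item For each $x$, the center $c_\cD(x)$ is continuous in $\cD$ with respect to total variation distance.
\item Over a run and a random individual, the probability of a stray is at most $0.04$.
\item For each $x$, we have $\E[f(x)]\ge\frac34c_\cD(x)$ and $1-\E[f(x)]\ge\frac34(1-c_\cD(x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathrm{clip}$ denote truncation to $[0,1]$. Then
\[
c_\cD(x)=\int_0^1\mathrm{clip}\bigl(2\Pr[f(x)>v]-\tfrac12\bigr)\,dv.
\]
Moving $\cD$ by $\delta$ in total variation changes each probability by at most $n\delta$, which proves the first claim.

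Fix $x$ and let $c=c_\cD(x)$. Since $Q(1/4)\le c\le Q(3/4)$, each of the events $f'(x)\le c$ and $f'(x)\ge c$ has probability at least $1/4$. By independence,
\[
\Pr[|f(x)-f'(x)|>0.01]\ge\tfrac14\Pr[f(x)>c+0.01]+\tfrac14\Pr[f(x)<c-0.01].
\]
Averaging over $x$ proves the second claim. Finally, $\E[f(x)]=\int_0^1Q\ge c/2+c/4$, and the same argument applies to $1-f(x)$.
\end{proof}

Because strays are rare, a calibration test can pick out individuals by their centers whenever those centers are far enough apart.

\begin{lemma}\label{lem:tests}
Fix $\cD$ and write $c=c_\cD$.
\begin{enumerate}
\item Call $I\subseteq\cX$ \emph{isolated} if $|c(x)-c(x')|\ge s$ whenever $x\in I$ and $x'\notin I$ has positive mass. If $I$ is isolated, then
\begin{equation}\label{eq:isolated}
\bigl|\E[\one[x\in I](y-c(x))]\bigr|\le0.06.
\end{equation}
\item Call $T\subseteq\cZ$ \emph{separated} if $|c(x)-c(x')|\ge s$ whenever $(x,1),(x',0)\in T$. If $T$ is separated, then
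\begin{equation}\label{eq:separated}
\E\bigl[\one[(x,y)\in T]\,|y-c(x)|\bigr]\le M\,(1.08-\cD(T))+0.02
\end{equation}
with $M=1$. If the centers of all points of $T$ lie in $[0.435,0.565]$, this also holds with $M=0.58$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $C\subseteq[0,1]$, let $\psi_C(v)=\mathrm{clip}(3-200\,\mathrm{dist}(v,C))$, with $\psi_\emptyset=0$. This function is $200$-Lipschitz. It equals $1$ within distance $0.01$ of $C$, and $0$ at distance $0.015$ or more.

For the first claim, take $\phi=\psi_{c(I)}$ and compare $\phi(f(x))(y-f(x))$ with $\one[x\in I](y-c(x))$ at a point of positive mass. If $f(x)$ is not a stray, then $\phi(f(x))=\one[x\in I]$, so they differ by at most $0.01$. Otherwise they differ by at most $1$, since both lie in $[0,1]$ when $y=1$ and in $[-1,0]$ when $y=0$. Their expectations therefore differ by at most $0.05$, and \eqref{eq:test} gives the claim.

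For the second claim, let $C_j=\{c(x):(x,j)\in T\}$ and take $\phi=\psi_{C_1}-\psi_{C_0}$. For either value of $M$, we have $|\phi(v)(y-v)|\le M$ for all $v$ and $y$, and $|y-c(x)|\le M$ on $T$. If $(x,y)\in T$ and $f(x)$ is not a stray, then $\phi(f(x))=2y-1$. Hence in all cases
\[
\phi(f(x))(y-f(x))\ge\one_T\,|y-c(x)|-0.01-M\,\one_{\cZ\setminus T}-2M\,\one[f(x)\text{ is a stray}].
\]
Take expectations and apply \eqref{eq:test} and Lemma~\ref{lem:center}.
\end{proof}

Next we show that the rule's treatment of a pair is all or nothing. Moreover, if it separates a pair when they are alone, it must keep separating them when other people join the population.

\begin{lemma}\label{lem:pairs}
Fix $x\ne x'$ and let $\Delta(\cD)=c_\cD(x)-c_\cD(x')$.
\begin{enumerate}
\item If $x\preceq x'$ then $\Delta(\cD_{x,x'})<s$. Otherwise $\Delta(\cD_{x,x'})\ge0.76$.
\item If $x\not\preceq x'$, then $\Delta(\cD)>s$ for every $\cD$ with $\cD(x,1)\ge3/8$ and $\cD(x',0)\ge3/8$.
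\end{enumerate}
\end{lemma}
\begin{proof}
Work first under $\cD_{x,x'}$. A random individual's forecast is within $0.05$ of its center in expectation, so $\Delta$ is within $0.1$ of $\E[f(x)-f(x')]$. Thus $\Delta<0.3$ if $x\preceq x'$, and $\Delta\ge0.1$ otherwise. On the other hand, if $\Delta\ge s$ then both individuals are isolated, and \eqref{eq:isolated} gives $c(x)\ge0.88$ and $c(x')\le0.12$. So $\Delta\notin[s,0.76)$, which proves the first claim.

Suppose the second claim fails at $\cD$. By continuity, some $\cD'$ on the segment from $\cD_{x,x'}$ to $\cD$ has $\Delta(\cD')=s$. Under $\cD'$, the set $T=\{(x,1),(x',0)\}$ is separated and each of its points has mass at least $3/8$. The left side of \eqref{eq:separated} is at least $\frac38(1-s)>0.36$. With $M=1$, the right side is at most $0.35$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:transitive}
For every sound rule $A$, the relation $\preceq_A$ is a preorder.
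\end{theorem}
\begin{proof}
Fix distinct $x,x',x''$. Consider the distributions that give $(x,1)$ and $(x',0)$ mass at least $1/3$ each, and put any remaining mass on $x''$ with arbitrary labels. We claim that for all of them,
\[
c(x)-c(x')\notin[0.05,0.2].
\]
Suppose not. Then $c(x'')$ is at distance at least $s$ from one of $c(x)$ and $c(x')$. Assume it is $c(x)$; the other case follows by replacing $y$ and $c$ with $1-y$ and $1-c$. Now $\{x\}$ is isolated, so $c(x)\ge0.82$ and $c(x')\ge0.62$. By \eqref{eq:isolated}, the set $\{x'\}$ cannot be isolated, so $c(x'')\ge0.595$. But $I=\{x',x''\}$ is isolated, and the expectation in \eqref{eq:isolated} for this set is at most $(-0.62+0.405)/3<-0.07$. This contradiction proves the claim.

These distributions form a convex set containing $\cD_{x,x'}$. By continuity and Lemma~\ref{lem:pairs}, the gap $c(x)-c(x')$ is below $0.05$ on the whole set if $x\preceq x'$, and above $0.2$ on the whole set otherwise.

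Now suppose that $x_1\preceq x_2\preceq x_3$ but $x_1\not\preceq x_3$, so the three are distinct. For $t\in[0,1]$, give each of them mass $1/3$, and let their outcomes be $1$ with probabilities $1$, $t$, and $0$ respectively. Write $c_1,c_2,c_3$ for their centers, which are continuous in $t$. We have shown that
\[
c_1-c_3>0.2\ \text{ for all }t,\qquad c_1-c_2<0.05\ \text{ at }t=0,\qquad c_2-c_3<0.05\ \text{ at }t=1.
\]
At $t=1$ we therefore have $c_1-c_2>0.15$, so $c_1-c_2=0.05$ at some time $t_1$. At that time $c_2-c_3>0.15$, so $c_2-c_3=0.05$ at some time $t_2>t_1$. At both times each of the three individuals is isolated, which gives
\[
c_1\ge0.82,\qquad |c_2-t|\le0.18,\qquad c_3\le0.18.
\]
Hence $t_1\ge0.77-0.18=0.59$ and $t_2\le0.23+0.18=0.41$. This contradicts $t_2>t_1$.
\end{proof}

\section{A Steering Procedure}\label{sec:steer}

Fix a finite nonempty antichain $V$ of $\preceq$, and let $N=|V|$. We will show that by choosing the distribution, we can make $A$ give high forecasts to any subset of $V$ and low forecasts to the rest. Putting equal mass on everyone in $V$ would not accomplish this, since the rule could pool them all. We find the distribution indirectly, using a standard consequence of the homotopy invariance of Brouwer degree \citep[Chapter 1]{deimling}. Let
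\[
\mathbb B=\{u\in\mathbb R^V:\|u\|_1\le1\}.
\]

\begin{theorem}[Brouwer]\label{thm:brouwer}
Let $H:[0,1]\times\mathbb B\to\mathbb R^V$ be continuous, with $H(0,u)=u$ for all $u$. If $H(t,u)\ne0$ for all $t$ and all $u$ with $\|u\|_1=1$, then $H(1,u)=0$ for some $u\in\mathbb B$.
\end{theorem}

To each $u\in\mathbb B$ we associate a distribution $\cD_u$. It puts mass $\max(u_x,0)$ on $(x,1)$ and mass $\max(-u_x,0)$ on $(x,0)$, and adds the remaining mass $1-\|u\|_1$ to a fixed point of $V\times\{0,1\}$. On the boundary of $\mathbb B$, individual $x$ has mass $|u_x|$ and an outcome determined by the sign of $u_x$.

Let $\kappa=1/(1000N)$. Let $\sigma:\mathbb R\to[0,1]$ equal $0$ below $-\kappa$, equal $1$ above $\kappa$, and be linear in between.

\begin{definition}
A \emph{bracketing} $(a,b)$ assigns a real interval $[a_x,b_x]$ to each $x\in V$. It defines a map $\Phi_{a,b}:\mathbb B\to\mathbb R^V$ by
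\[
\Phi_{a,b}(u)_x=c_{\cD_u}(x)-\sigma(u_x)\,a_x-(1-\sigma(u_x))\,b_x.
\]
The bracketing is \emph{safe} if $\Phi_{a,b}$ has no zero with $\|u\|_1=1$.
\end{definition}

By Lemma~\ref{lem:center}, $\Phi_{a,b}(u)$ is jointly continuous in $a$, $b$, and $u$. At any zero, every individual's center lies in their bracket. At a zero on the boundary, almost everyone with outcome $1$ sits at the bottom of their bracket, and almost everyone with outcome $0$ sits at the top. Calibration forbids this unless some lower endpoint is close to some upper endpoint. The key observation is that \emph{one} such coincidence is harmless: it would force most of the mass onto two individuals, whom the rule must then separate.

To make this precise, we use six positions at spacing $s$:
\[
(p_1,\dots,p_6)=(0.4375,\ 0.4625,\ 0.4875,\ 0.5125,\ 0.5375,\ 0.5625).
\]
Call an ordered pair $(x,x')\in V^2$, possibly with $x=x'$, a \emph{collision} if $|a_x-b_{x'}|<s$.

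\begin{lemma}\label{lem:safe}
A bracketing is safe in each of the following cases.
\begin{enumerate}
\item There are no collisions, and $a_x\le8/9$ and $b_x\ge1/9$ for all $x$.
\item There is exactly one collision, it involves two distinct individuals, and $a_x\in[p_1,p_5]$ and $b_x\in[p_2,p_6]$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\Phi_{a,b}(u)=0$ and $\|u\|_1=1$. Write $c=c_{\cD_u}$ and let
\[
T=\{(x,1):u_x\ge\kappa\}\cup\{(x,0):u_x\le-\kappa\}.
\]
Then $\cD_u(T)\ge1-N\kappa=0.999$. Also, $c(x)=a_x$ when $(x,1)\in T$, and $c(x)=b_x$ when $(x,0)\in T$.

In the first case, $T$ is separated and $|y-c(x)|\ge1/9$ on $T$. Inequality \eqref{eq:separated} with $M=1$ gives $0.111\le0.101$, a contradiction.

In the second case, let $(x,x')$ be the collision. Deleting either $(x,1)$ or $(x',0)$ from $T$ leaves a separated set $T'$. All of its centers lie in $[p_1,p_6]$ and differ from the corresponding outcomes by at least $0.46$. Inequality \eqref{eq:separated} with $M=0.58$ gives
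\[
0.46\,\cD_u(T')\le0.58\,(1.08-\cD_u(T'))+0.02,
\]
so $\cD_u(T')<0.622$. Thus each of $(x,1)$ and $(x',0)$ belongs to $T$ and has mass greater than $0.377>3/8$. Since $V$ is an antichain, Lemma~\ref{lem:pairs} gives $c(x)-c(x')>s$. But $c(x)-c(x')=a_x-b_{x'}<s$, a contradiction.
\end{proof}

Algorithm~\ref{alg:steer} moves the brackets continuously, with at most one collision at a time, until those of a chosen set $S$ lie far above the rest. It is a device for the proof, and the rule never sees it.

\begin{algorithm}[ht]
\caption{Steer$(V,S)$}\label{alg:steer}
\begin{algorithmic}[1]
\STATE Start with every bracket equal to $[-1,2]$. Shrink them all linearly, in unison, to $[p_1,p_6]$.
\STATE Lower $b_{x'}$ from $p_6$ to $p_4$ for all $x'\in V\setminus S$.
\FOR{each $x\in S$ in turn}
\STATE Raise $a_x$ from $p_1$ to $p_3$.
\STATE For each $x'\in V\setminus S$, one at a time, lower $b_{x'}$ from $p_4$ to $p_2$.
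\STATE Raise $a_x$ from $p_3$ to $p_5$.
\STATE Raise $b_{x'}$ from $p_2$ back to $p_4$ for all $x'\in V\setminus S$.
\ENDFOR
\STATE Translate the brackets of $S$ upward in unison until their lower endpoints equal $8/9$.
\STATE Translate the brackets of $V\setminus S$ downward in unison until their upper endpoints equal $1/9$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:steer}
Let $A$ be sound and let $V$ be a finite nonempty antichain of $\preceq_A$. For every $S\subseteq V$ there is a distribution on $V\times\{0,1\}$ on which runs of $A$ satisfy
\[
\E[f(x)]\ge2/3\ \text{ for all }x\in S,\qquad \E[f(x)]\le1/3\ \text{ for all }x\in V\setminus S.
\]
\end{theorem}
\begin{proof}
We first check that every bracketing visited by Algorithm~\ref{alg:steer} is safe. At all times $a_x\le8/9$ and $b_x\ge1/9$ for all $x$. Collisions occur only in line 5:
\begin{itemize}
\item In lines 1 and 2, lower endpoints are at most $p_1$ and upper endpoints are at least $p_4$.
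\item Throughout lines 4 to 7, every stationary lower endpoint is at $p_1$, $p_3$, or $p_5$, and every stationary upper endpoint is at $p_2$, $p_4$, or $p_6$. So any collision involves a moving endpoint.
\item In line 4, $a_x$ moves in $[p_1,p_3]$ while the upper endpoints are at $p_4$ or $p_6$. In line 6, it moves in $[p_3,p_5]$ while they are at $p_2$ or $p_6$. In line 7, upper endpoints move in $[p_2,p_4]$ while the lower endpoints are at $p_1$ or $p_5$.
\item In line 5, a single endpoint $b_{x'}$ moves in $[p_2,p_4]$, and every lower endpoint other than $a_x$ is at $p_1$ or $p_5$. The only possible collision is $(x,x')$, and $x\ne x'$.
\item Before line 8, the brackets are $[p_5,p_6]$ on $S$ and $[p_1,p_4]$ elsewhere. Lines 8 and 9 move these two intervals rigidly apart.
\end{itemize}
Whenever there is a collision, the second case of Lemma~\ref{lem:safe} applies, and at all other times the first case does.

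For the initial bracketing, $\Phi(u)_x=c_{\cD_u}(x)+3\sigma(u_x)-2$. This lies in $[-2,2]$, is at least $1$ when $u_x\ge\kappa$, and is at most $-1$ when $u_x\le-\kappa$. Therefore $\langle u,\Phi(u)\rangle\ge0.999-0.002>0$ whenever $\|u\|_1=1$. It follows that $(1-t)u+t\Phi(u)$ has no zero on the boundary for any $t\in[0,1]$.

Follow this homotopy by the one that Algorithm~\ref{alg:steer} traces out. By Theorem~\ref{thm:brouwer}, the map of the final bracketing has a zero $u\in\mathbb B$. Under $\cD_u$, centers are at least $8/9$ on $S$ and at most $1/9$ on $V\setminus S$. The third part of Lemma~\ref{lem:center} completes the proof.
\end{proof}

\section{Data Requirements}

A rule that can be steered in $2^N$ different directions must have many possible inputs. We count those inputs as multisets, which avoids losing a logarithmic factor.

\begin{theorem}\label{thm:width}
If $A$ is a sound rule with sample size $n$, then $\preceq_A$ has width less than $120n$.
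\end{theorem}
\begin{proof}
Suppose that $V$ is an antichain of size $N=120n$. The number of multisets of $n$ points from $V\times\{0,1\}$ is at most
\[
\binom{2N+n}{n}=\binom{241n}{n}\le(241e)^n<e^{6.5n}.
\]
For each such multiset $D$, define $r_D\in[-\frac12,\frac12]^V$ by running $A$ on a uniformly random ordering of $D$ and setting $r_D(x)=\E[f(x)]-\frac12$. An i.i.d.\ sample is uniformly ordered given its multiset. So for every distribution on $V\times\{0,1\}$, the vector $(\E[f(x)]-\frac12)_{x\in V}$ is a convex combination of the vectors $r_D$.

By Theorem~\ref{thm:steer}, every $z\in\{-1,1\}^V$ therefore has $\langle z,r_D\rangle\ge N/6$ for some $D$. For fixed $D$ and uniformly random $z$, this inner product is a sum of $N$ independent mean-zero terms in $[-\frac12,\frac12]$. By Hoeffding's inequality, it reaches $N/6$ with probability at most $e^{-N/18}=e^{-20n/3}$. A union bound gives $1\le e^{6.5n-20n/3}<1$, a contradiction.
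\end{proof}

We now add a requirement that the forecasts be informative. For a family of reference classes $\cG$, a \emph{cell} is a maximal set of individuals on which every $g\in\cG$ is constant. Let $N(\cG)$ be the number of cells. For a family of binary models $\cH$, write $x\preceq_\cH x'$ if $h(x)\le h(x')$ for all $h\in\cH$. Let $w(\cH)$ be the width of this preorder.

\begin{corollary}\label{cor:main}
Let $A$ be a sound rule with sample size $n$.
\begin{enumerate}
\item If $A$ is $0.1$-mean consistent on $\cG$, then $n>N(\cG)/120$.
\item If $A$ is $0.1$-competitive with $\cH$, then $n>w(\cH)/120$.
\end{enumerate}
In particular, no such rule exists if $\cG$ is infinite, or respectively if $w(\cH)$ is infinite.
\end{corollary}
\begin{proof}
Let $x$ and $x'$ lie in different cells, and run $A$ on $\cD_{x,x'}$. Some $g\in\cG$ contains exactly one of them, so mean consistency gives either $\E[f(x)]\ge0.8$ or $\E[f(x')]\le0.2$. Taking $\phi=1$ in \eqref{eq:test} gives $|\E[f(x)+f(x')]-1|\le0.02$. In both cases $\E[f(x)-f(x')]\ge0.58$. Thus a set with one individual from each cell is an antichain of $\preceq_A$.

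If $x\not\preceq_\cH x'$, then some $h\in\cH$ has Brier score $0$ on $\cD_{x,x'}$. By Jensen's inequality, a competitive rule has expected absolute error at most $\sqrt{0.1}$ there, so $\E[f(x)-f(x')]\ge1-2\sqrt{0.1}>1/5$. Thus every antichain of $\preceq_\cH$ is an antichain of $\preceq_A$.

Both bounds now follow from Theorem~\ref{thm:width}. Finally, a family with finitely many cells has only finitely many members.
\end{proof}

\begin{remark}
Take the $d$ coordinate functions on $\{0,1\}^d$. As reference classes they have $2^d$ cells. As benchmark models they have width $\binom d{\lfloor d/2\rfloor}$, by Sperner's theorem. On $\mathbb N$, the indicators of single points have VC dimension $1$ and infinite width. Thresholds on $\mathbb N$ have width $1$ and infinitely many cells, so a sound rule can compete with them but cannot be mean consistent on them.
\end{remark}

We can now return to Dawid's theorem. A \emph{criterion} is any assignment, to each distribution, of a set of models that it accepts. No criterion that implies calibration, mean consistency, and approximate uniqueness can be met efficiently.

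\begin{corollary}
Suppose that for every $\cD$, each model $f$ accepted by a criterion has $\ECE(f,\cD)\le0.005$ and $|\E[g(x)(y-f(x))]|\le0.05$ for all $g\in\cG$. Suppose also that any two accepted models have $\mu(U_{0.01}(f,f'))\le0.005$. Then any rule whose output is accepted with probability at least $0.998$ on every $\cD$ uses more than $N(\cG)/120$ samples.
\end{corollary}
\begin{proof}
Such a rule is $0.007$-calibrated, $(0.009,0.01)$-objective, and $0.052$-mean consistent on $\cG$.
\end{proof}

Lastly we consider populations in which no one is likely to be seen twice. Let $\cX=\cX_0\times\cI$, where $\cI$ is a finite set of identifiers. Call a distribution \emph{tagged} if the identifier $i$ is uniform and independent of $(x_0,y)$. Under a tagged distribution, a sample of size $n$ contains a repeated individual with probability at most $n^2/|\cI|$.

Call a rule \emph{impartial} if, on every tagged distribution, the law of $f(x_0,i)$ does not depend on $i$. A rule is impartial if its models ignore the identifier. It is also impartial if $\cI=\{0,1\}^k$ and the rule commutes with recoding any of these $k$ attributes by exchanging $0$ and $1$.

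\begin{corollary}\label{cor:unrepeated}
Suppose that the members of $\cG$ and $\cH$ depend only on $x_0$. For impartial rules, Corollary~\ref{cor:main} holds even if its hypotheses are required only on tagged distributions, however large $\cI$ is.
\end{corollary}
\begin{proof}
Define a rule $A_0$ on $\cX_0$ as follows. Attach independent uniform identifiers to the sample, run $A$ to obtain $f$, and output $f(\cdot,i)$ for a fresh uniform $i$. The joint law of $x_0$, $y$, and the forecast is the same for $A_0$ as for $A$ on the tagged distribution. So $A_0$ inherits \eqref{eq:test}, mean consistency, and competitiveness. By impartiality and the independence of the runs, $(f(x_0,i),f'(x_0,i'))$ has the same law as $(f(x_0,i),f'(x_0,i))$. So $A_0$ also inherits objectivity. Apply Corollary~\ref{cor:main} to $A_0$.
\end{proof}

\section{Objective Rules}\label{sec:upper}

So far we have shown that every sound rule carries a preorder of small width. Here we show that every such preorder can be realized. The arguments use standard tools, and the proofs are in Appendix~\ref{app:upper}.

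Fix a preorder $\preceq$ on $\cX$. Call a model $h$ \emph{monotone} if $x\preceq x'$ implies $h(x)\le h(x')$. The rule $\mathrm{Isotonic}(\preceq,m)$ finds a monotone model $\hat h$ with the smallest Brier score on the sample. It then rounds each forecast to the nearest multiple of $1/m$, breaking ties upward.

\begin{theorem}\label{thm:isotonic}
Let $\preceq$ have finite width $w$, let $0<\eta\le0.1$, and let $m=\lceil2/\eta\rceil$. With $n=O(w/\eta^4)$ samples, the rule $A=\mathrm{Isotonic}(\preceq,m)$ has the following properties.
\begin{enumerate}
\item It is $\eta$-calibrated, and $(\eta/\epsilon,\epsilon)$-objective for every $\epsilon>0$.
\item $\E[B(f,\cD)]\le B(h,\cD)+\eta$ for every $\cD$ and every monotone $h$.
\item The relation $\preceq_A$ equals $\preceq$.
\item If $\preceq$ is the relation of lying in the same cell of $\cG$, then $A$ is $\eta$-mean consistent on $\cG$.
\end{enumerate}
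\end{theorem}

Take $\eta=10^{-4}$, and note that every member of $\cH$ is monotone for $\preceq_\cH$. Together with Corollary~\ref{cor:main}, this gives matching bounds.

\begin{corollary}
Among rules that are $0.01$-calibrated and $(0.01,0.01)$-objective, the least sample size that permits $0.1$-mean consistency on $\cG$ is $\Theta(N(\cG))$. The least sample size that permits $0.1$-competitiveness with $\cH$ is $\Theta(w(\cH))$. The implied constants are universal.
\end{corollary}

The cost comes from imposing all of the requirements together. If we relax calibration, objectivity, or the independence of the parties' coins, then VC dimension takes the place of width.

\begin{theorem}\label{thm:cheap}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$, and let $0<\eta<1$. There are rules with sample size $O(d/\eta^4)$ that are $\eta$-competitive with $\cH$ and have, respectively, the following properties.
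\begin{enumerate}
\item The first is $(\eta/\epsilon,\epsilon)$-objective for every $\epsilon>0$.
\item The second is $\eta$-calibrated. Its only internal randomness is one uniform number $\theta\in[0,1]$. Two runs on independent samples that share $\theta$ satisfy $\E|f(x)-f'(x)|\le\eta$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

True individual probabilities are out of reach, so it is natural to settle for forecasts on which all careful investigators would agree. For calibrated, distribution-free forecasting, we have shown what this requires: the investigators must commit beforehand to a ranking of individuals whose width is at most proportional to their sample size. If they also want to be right on average on a family of reference classes, then agreement takes as much data, up to a constant factor, as learning the frequency in every cell. Reconciliation avoids this cost because the parties coordinate.

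Two questions remain open. Our bounds are tight at fixed precision, and we have not determined the best dependence on the precision parameters. We also do not know whether a rule that is not impartial can be objective and multicalibrated, using few samples, when every individual is promised to have tiny probability mass.

\appendix
\section{Missing Proofs From Section \ref{sec:upper}}\label{app:upper}

We write $\E_D$ for an average over the sample $D$, and $\E_\cD$ for an expectation over the distribution with the model held fixed. We use one standard uniform convergence bound.

\begin{theorem}[{\citealp[Theorem 8.3.23]{vershynin}}]\label{thm:vc}
There is a universal constant $C$ such that for every family of sets of VC dimension at most $d$, where $d\ge1$, the expected supremum over the family of the absolute difference between a set's probability and its frequency in $n$ i.i.d.\ samples is at most $C\sqrt{d/n}$.
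\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:isotonic}]
A minimizer exists on the sampled individuals by compactness. It extends to a monotone model by setting $\hat h(x)=\max\{\hat h(x_j):x_j\preceq x\}$, where the maximum of the empty set is $0$.

Call $U\subseteq\cX$ an \emph{upper set} if $\one_U$ is monotone. Let $\xi$ be the supremum of the absolute difference between sample frequency and probability, over all sets $U\times\{0,1\}$ and $U\times\{1\}$ with $U$ an upper set. Upper sets cannot shatter two related individuals, so each of these two families has VC dimension at most $w$. By Theorem~\ref{thm:vc}, we can choose $n=O(w/\eta^4)$ so that $\E[\xi]\le\eta^2/128$.

\emph{Accuracy.} A monotone model $h=\int_0^1\one[h>v]\,dv$ is an average of indicators of upper sets. So the sample means of $h$, $h^2$, $hy$, and $y$ are each within $\xi$ of their expectations, and the sample Brier score of $h$ is within $4\xi$ of $B(h,\cD)$. Let $B^*$ be the infimum of $B(h,\cD)$ over monotone $h$. Then $B(\hat h,\cD)\le B^*+8\xi$. Rounding adds at most $1/m\le\eta/2$, which proves the second claim.

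\emph{Objectivity.} Let $\hat h'$ and $\xi'$ come from a second run. The midpoint of $\hat h$ and $\hat h'$ is monotone, so as in \citet{anchoring},
\[
\E_\cD[(\hat h-\hat h')^2]=2B(\hat h,\cD)+2B(\hat h',\cD)-4B\Bigl(\frac{\hat h+\hat h'}2,\cD\Bigr)\le16(\xi+\xi').
\]
Hence $\E|f(x)-f'(x)|\le1/m+\sqrt{32\,\E[\xi]}\le\eta$. Markov's inequality gives objectivity.

\emph{Calibration.} On the sample, the value of $\hat h$ on any one level set can be moved slightly within $[0,1]$ without breaking monotonicity. By optimality, that value equals the mean label of the level set. (If the value is $0$, optimality says that the mean label is at most $0$, and so equals $0$. The value $1$ is symmetric.) The rounded model therefore has calibration error at most $1/(2m)$ on the sample.

Each level set $\{f=v\}$ is the difference of two nested upper sets. So the sample mean of $\one[f=v](y-v)$ is within $4\xi$ of its expectation. There are at most $m+1\le4/\eta$ level sets, and therefore
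\[
\E[\ECE(f,\cD)]\le\frac1{2m}+4(m+1)\E[\xi]\le\eta.
\]
This completes the first claim.

\emph{The induced relation.} The output is always monotone, so $x\preceq x'$ implies $x\preceq_Ax'$. If $x\not\preceq x'$, then the indicator of $\{z:x\preceq z\}$ is monotone and has Brier score $0$ on $\cD_{x,x'}$. By the second claim, $\E[f(x)-f(x')]\ge1-2\sqrt\eta>1/5$, so $x\not\preceq_Ax'$.

\emph{Mean consistency.} For the cell relation, the monotone models are those that are constant on cells, and $\hat h$ is the mean label on each sampled cell. For every $g\in\cG$, we thus have $|\E_D[g(y-f)]|\le1/(2m)$. Both $g$ and $gf$ are monotone, so $|\E_\cD[g(y-f)]|\le1/(2m)+2\xi$. Taking expectations proves the fourth claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}]
It is enough to obtain each guarantee with $O(\eta)$ in place of $\eta$. Let $k=\lceil1/\eta^2\rceil$, and split the sample into $k+1$ blocks of size $n_0=\lceil d/\eta^2\rceil$. For $j\le k$, let $h_j\in\cH$ minimize the number of errors on block $j$, breaking ties in a fixed way. Let $\bar h=\frac1k\sum_jh_j$. By Theorem~\ref{thm:vc},
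\begin{equation}\label{eq:average}
\E|y-\bar h(x)|=\E[B(h_1,\cD)]\le\inf_{h\in\cH}B(h,\cD)+O(\eta).
\end{equation}
For each $x$, the variance of $\bar h(x)$ is at most $1/(4k)$. So two runs satisfy $\E|\bar h(x)-\bar h'(x)|\le\eta$. Since squared error is at most absolute error, the rule that outputs $\bar h$ proves the first claim.

For the second claim, let $g(x)=\one[\bar h(x)\ge\theta]$. Averaging over $\theta$, and letting a second run share $\theta$, we get
\begin{equation}\label{eq:threshold}
\E[B(g,\cD)]=\E|y-\bar h(x)|,\qquad \Pr[g(x)\ne g'(x)]=\E|\bar h(x)-\bar h'(x)|.
\end{equation}
On each of the sets $\{g=0\}$ and $\{g=1\}$, let $f$ be the mean label in the last block, or $0$ if that block has no points there. Let $f_g=\E_\cD[y\mid g(x)]$.

Suppose one of these two sets has mass $q$ and mean label $v$, with empirical versions $\hat q$ and $\hat v$. Then $q|\hat v-v|\le|q-\hat q|+|\hat q\hat v-qv|$, which has expectation at most $1/\sqrt{n_0}\le\eta$. So $\E|f(x)-f_g(x)|\le2\eta$. Since $f$ is a function of $g$, we have $\ECE(f,\cD)\le\E_\cD|f-f_g|$, which gives calibration. We also have $B(f,\cD)\le B(f_g,\cD)+2\E_\cD|f-f_g|$ and $B(f_g,\cD)\le B(g,\cD)$. With \eqref{eq:average} and \eqref{eq:threshold}, this gives competitiveness.

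Finally, fix $g$ and $g'$, and let $\rho=\mu(\{g\ne g'\})$. For $j\in\{0,1\}$, let $v$ and $v'$ be the mean labels on $R=\{g=j\}$ and $R'=\{g'=j\}$, defined arbitrarily in $[0,1]$ on a set of mass zero. Since $\E_\cD[\one_R(y-v)]=\E_\cD[\one_{R'}(y-v')]=0$,
\[
\mu(R\cap R')\,|v-v'|\le\bigl|\E_\cD[\one_{R\cap R'}(y-v)]\bigr|+\bigl|\E_\cD[\one_{R\cap R'}(y-v')]\bigr|\le\mu(R\setminus R')+\mu(R'\setminus R)=\rho.
\]
Summing over $j$ and adding the set on which $g\ne g'$ gives $\E_\cD|f_g-f_{g'}|\le3\rho$. By \eqref{eq:threshold}, $\E[\rho]\le\eta$. Therefore $\E|f(x)-f'(x)|\le7\eta$.
\end{proof}

\begin{remark}\label{rem:lottery}
Suppose that $\cH$ ignores the identifier and $\cI=\{1,\dots,L\}$ with $L\ge1/\eta$. On tagged distributions, the identifier can replace the shared number: set $g(x_0,i)=\one[\bar h(x_0)\ge i/L]$. Both identities in \eqref{eq:threshold} then hold up to an error of $1/L$, and the rest of the proof is unchanged. So impartiality cannot be dropped from the part of Corollary~\ref{cor:unrepeated} that concerns benchmark models.
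\end{remark}

\end{document}
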